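# A Constant-Factor Approximation for Uniform Capacitated k-Median with Vertex Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the capacitated $k$-median problem with vertex weights. Each vertex uses one unit of capacity and pays its weight times the distance to its center. Kumar (FSTTCS 2016) showed that, for $p>1$, the $p$-norm of these costs is NP-hard to approximate within $n^{1-1/p-\delta}$ for every $\delta>0$, even with uniform capacities. He asked whether the hardness extends to $p=1$.

We show that for uniform capacities it does not, unless $\mathsf P=\mathsf{NP}$. We give a deterministic polynomial-time $O(1)$-approximation for uniform hard capacities, arbitrary nonnegative weights and arbitrary metrics. It violates neither the capacities nor the number of centers. The same solution is an $O(n^{1-1/p})$-approximation for all $p$-norms at once, so Kumar's exponent is optimal for uniform capacities.

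**Keywords and phrases** approximation algorithm, capacitated $k$-median, vertex weights, round-or-cut

## 1 Introduction

In the $k$-median problem one opens $k$ centers in a metric space and minimizes the total distance from the vertices to their centers. Charikar *et al.* [6] gave the first constant-factor approximation.

Much less is known when each center can serve only a limited number of vertices. For uniform capacities, Li [15] obtained a constant factor with $(1+\delta)k$ centers, and Byrka *et al.* [4] obtained one with capacities exceeded by a factor $1+\delta$. Demirci and Li [8] and Dai and Li [7] give such bicriteria results for general capacities. Without violations, the best published ratio that we know of is $O(\log k)$, even for uniform capacities [1, 7]. All these results treat the vertices equally.

*Vertex weights* model clients of different importance. A weight multiplies a client's distance but not the capacity it uses. For $k$-center, capacities alone [13] and weights alone [17] admit constant factors. Kumar [14] proved that together they make the problem hard within $n^{1-\delta}$, and its $p$-norm version hard within $n^{1-1/p-\delta}$. His instances have uniform capacities. He gave an $n$-approximation for $p=\infty$ and left open the case $p=1$, where his lower bound is vacuous.

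### Our results and techniques

Our main result (Theorem 16) is a deterministic polynomial-time constant-factor approximation for $p=1$ with uniform hard capacities and arbitrary weights. Unit weights give the uniform capacitated $k$-median problem as a special case. Corollary 17 determines the optimal exponent for every $p>1$, again for uniform capacities. The constant is large, and we do not optimize it.

Given a fractional opening vector, the algorithm finds either a good solution or a hyperplane pointing towards an optimal one. This is the round-or-cut method [5, 2, 15]. The rounding has three parts.

1. Where spare capacity is scarce, we find a nearby integer vector in transportation distance (Section 4). We proceed scale by scale and contract each region that has paid, so that no part of the optimum is charged at many scales.
2. For one weight class, we then satisfy all demand except for small remainders, called *riders* (Section 5).
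3. We arrange the vectors of all classes in a chain, heaviest first, and round the chain as one network flow (Section 6). Providing for a rider too early can damage lighter classes, and providing for it too late lets them carry its center away. A scheduling rule finds a suitable moment.

The first part is inspired by moat growing [9] and by the ball constructions of Jerrard [11] and Sandier [16]. We also use the greedy filtering of [6], a form of Li's rectangle inequalities [15], and a degree reduction from [3].

## 2 Problem statement

The input consists of a set $V$ of $n$ vertices, a metric $d$, weights $W\ge 0$, a set $F\subseteq V$ of candidate centers, and integers $k\le |F|$ and $L$ with $kL\ge n$. A solution opens $k$ distinct candidates and gives an assignment $h$ that sends at most $L$ vertices to each. Its cost is $\sum_j W(j)d(j,h(j))$. The uniform case of [14] has $F=V$. After scaling, $d$ and $W$ are integral.

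Merge vertices at distance zero into *locations*. Add one location $o$, farther from all others than the diameter, with no demand and two compulsory centers, and increase $k$ by 2. This changes nothing, since a vertex assigned to $o$ can be moved to a real center at no extra cost. Let $X$ be the set of locations.

Let $\mathcal P$ be the polytope of vectors $y\ge0$ with $y(X)=k$, $y(o)=2$, and $y(x)$ at most the number of candidates at $x$. For an integer $S\in\mathcal P$, let $\mathrm{cost}(S)$ be the cost of the best assignment to $S$.

**Notation.** Vectors on $X$ may have negative entries. "Lipschitz" means 1-Lipschitz unless a constant is given. We write $B(z,r)$ for the closed ball, $\tau_{z,r}=(r-d(z,\cdot))_+$, and $[\![\theta]\!]$ for the distance from $\theta$ to the nearest integer. Fix $\epsilon=10^{-3}$. All hidden constants are absolute.

For a Lipschitz function $g\ge0$, put
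$$\|\xi\|_g=\max_{|\phi|\le g}\langle\phi,\xi\rangle,\qquad \|\xi\|^+_g=\max_{0\le\phi\le g}\langle\phi,\xi\rangle ,$$
where $\phi$ ranges over Lipschitz functions. Omitting $g$ means $g=\infty$, so $\|y-y'\|$ is the transportation distance.

By duality, $\|\xi\|_g$ is the least cost of fractionally matching the positive mass of $\xi$ to its negative mass, when unmatched mass at $x$ pays $g(x)$ per unit. In $\|\xi\|_g^+$, unmatched negative mass is free. Integer vectors have integral optimal matchings. Taking the unmatched negative mass, we get for each integer $E$ an integer $E'\ge0$ with
$$\|E+E'\|_g\le\|E\|_g^+. \tag{1}$$

**Certified quantities.** Consider a demand vector $D$ and a vector $y$ with $D(X)\le y(X)=k$. Demand is measured in units of $L$ vertices. Put $f(S)=\|D-S\|^+$. A number $Q$ is *certified* for $(D,y)$ if we compute an $O(1)$-Lipschitz function $\psi$ such that
$$Q\le O(1)\,f(S)+\langle\psi,S-y\rangle\quad\text{for every integer } S \text{ with } S(X)=k .$$

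A sum of $O(1)$ certified numbers is certified. If $\|D-D'\|+\|y-y'\|$ is certified for $(D,y)$, then anything certified for $(D',y')$ is also certified for $(D,y)$. So we may modify the pair a constant number of times at certified cost.

If the *slack* $\sigma=y-D$ is nonnegative, then
$$\|y-S\|_g\le 2f(S)+2\langle g,\sigma\rangle+\langle g,S-y\rangle . \tag{2}$$
To see this, write a test function $\phi$ as $(\phi+g)-g$. The function $\phi+g$ is 2-Lipschitz and lies between $0$ and $2g$.

## 3 Integer vectors and spread-out mass

In this section we show that an integer vector cannot closely imitate mass that is spread out. The lemmas hold in any finite pseudometric.

▶ **Lemma 1.** *Let $E$ be integral, let $M=\|E\|_g^+$, and let $\chi$ be the pointwise least maximizer. Every feasible $\phi$ and every point $b$ satisfy*
$$\langle\chi-\phi,E\rangle\ge\chi(b)-\phi(b). \tag{3}$$
*Moreover, there are points $b_i$, with $\ell_i=\chi(b_i)>0$, such that $\sum_i\ell_i\le2M$ and $\chi\le\max_i\tau_{b_i,6\ell_i}$.*

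**Proof.** Maximizers are closed under pointwise minimum, so $\chi$ exists. By integrality of flows, $u\mapsto\|E-u\mathbf 1_b\|_g^+$ is linear on $[0,1]$. Its slope at $0$ is $-\chi(b)$. Thus $\langle\phi,E-\mathbf 1_b\rangle\le M-\chi(b)$, which is (3).

Say that $b$ covers $x$ if $d(x,b)+2\chi(x)\le6\chi(b)$. Repeatedly choose an uncovered point with the largest positive value of $\chi$. This gives the upper bound on $\chi$.

Each chosen point satisfies $\chi(x)\le\ell_i+d(x,b_i)/2$ for all $x$. Otherwise $x$ was covered earlier, by a point that also covers $b_i$. Hence $u_i=(\chi-d(b_i,\cdot))_+$ is supported within distance $2\ell_i$ of $b_i$. Since $d(b_i,b_j)>2\ell_i+2\ell_j$, these supports are disjoint. Applying (3) to $\chi-u_i=\min(\chi,d(b_i,\cdot))$ gives $\langle u_i,E\rangle\ge\ell_i$. Finally $\frac12\sum_i u_i=\frac12\max_i u_i$ is feasible, so $\sum_i\ell_i\le2M$. ◀

Put $\eta=1/96$. A *test ball* $(z,r)$ is an open ball whose center is a location and whose radius is a power of two. It is *cold* for $\xi$ if $\|\xi\|_{\tau_{z,r}}\le\eta r$.

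▶ **Lemma 2.** *Let $\alpha>0$ be a constant, and suppose that every test ball $(z,r)$ with $r\le\alpha g(z)$ is cold for $\xi$. Then every integer $E$ satisfies $\|E\|_g+\|\xi\|_g=O(\|\xi-E\|_g)$.*

**Proof.** Scaling $g$ down by a constant changes the norms by at most that constant, so assume $\alpha=12$. In Lemma 1, round $6\ell_i$ up to a power of two $r_i\le12\ell_i$. The successive differences of the functions $\min(\chi,\max_{j\le i}\tau_{b_j,r_j})$ sum to $\chi$. The $i$th difference is 2-Lipschitz and lies between $0$ and $\tau_{b_i,r_i}$. Therefore
$$\langle\chi,\xi\rangle\le 24\eta\sum_i\ell_i\le M/2,$$
and $M\le2\|E-\xi\|_g$. Apply this to $-E,-\xi$ as well, and use the triangle inequality. ◀

Given a Lipschitz function $\rho\ge0$, call a vector $s\ge0$ *thin* if, for every $z$, it has mass at most $1-\epsilon$ in the open ball of radius $\rho(z)$ around $z$. Put $A=240/\epsilon$.

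▶ **Lemma 3.** *If $s$ is thin and $g=\rho/A$, then every integer $E$ satisfies $\|E\|_g^+\le\frac2\epsilon\|E-s\|^+_g$.*

**Proof.** In Lemma 1, join $i$ and $j$ if $d(b_i,b_j)\le6\ell_i+6\ell_j$. For each component $Q$, let $\chi_Q=\min(\chi,\max_{i\in Q}\tau_{b_i,6\ell_i})$. These functions have disjoint supports and sum to $\chi$. Since $\chi-\chi_Q$ is feasible, (3) gives $\langle\chi_Q,E\rangle\ge\max\chi_Q$. If the support of $\chi_Q$ lies in the open ball of radius $\rho(x)$ around some $x$, it follows that $\langle\chi_Q,s\rangle\le(1-\epsilon)\langle\chi_Q,E\rangle$.

Now let $x$ be in the support of any other component $Q$. The intervals $d(x,b_i)\pm6\ell_i$, for $i\in Q$, cover $[0,\rho(x)]$. Since $\ell_i\le(\rho(x)+d(x,b_i))/A$, those with $d(x,b_i)>\rho(x)/4$ miss $[0,\rho(x)/5]$. So the points $b_i$ in $B(x,\rho(x)/4)$ have $\sum\ell_i\ge\rho(x)/60$.

Among all such $x$, greedily choose disjoint balls $B(x,\rho(x)/4)$ in decreasing order of $\rho$. Every such point $x'$ is within $\rho(x)/2$ of a chosen $x$ with $\chi(x')\le\rho(x)/A$. These components therefore contribute at most $\sum\rho(x)/A\le120M/A=\epsilon M/2$ to $\langle\chi,s\rangle$. In total, $\langle\chi,s\rangle\le(1-\epsilon/2)M$. ◀

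## 4 Rounding where slack is scarce

Fix a slack vector $\sigma\ge0$ with $\sigma(X)\ge2$. Whenever we change $y$, the demand $y-\sigma$ changes with it. We say that $y$ has *margin* $\kappa$ if it is given as
$$y=T+\pi,\qquad T\text{ integral},\qquad-\kappa\sigma\le\pi\le(1+\kappa)\sigma .$$
The *$\gamma$-radius* of $z$ is the least $r$ with $\sigma(B(z,r))\ge\gamma$. It is a Lipschitz function of $z$. In this section we reach constant margin at certified cost.

Let $\rho$ be the $\gamma_0$-radius, for a small constant $\gamma_0$ fixed in Lemma 7. The constants in Lemmas 4–6 do not depend on $\gamma_0$. Take the complete graph on $X$ with lengths $d$, and join each $x$ to a new root $*$ by an edge of length $\rho(x)$. Regard edges as continuous segments.

The algorithm modifies this graph in two ways. It *contracts* a ball by setting all lengths inside it to zero, and it *links* two vertices by adding an edge of length zero. Let $d_t$ be the shortest-path pseudometric at the start of level $t$. Balls and norms at level $t$ refer to $d_t$.

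Let $K=2^{10}$ and $r_t=K^tr_0$. Here $r_0$ is a power of two such that all positive $d_0$-distances between vertices exceed $Kr_0$. A test ball $(z,r')$ is *remote* if $d_t(z,*)>K^2r'$. Let $\xi_0$ be $y$ minus its coordinatewise nearest integer vector. Initially the *active* vertices are those with $|\xi_0(x)|>\eta$ and $\rho(x)>0$.

**Algorithm 1** (level $t$, with $r=r_t$)

1. Let the set $Y_t$ of *hubs* consist of the active vertices. While some remote test ball of radius at most $r$ is not cold for $\xi_t$ and has its center more than $4r$ from $Y_t$, add that center to $Y_t$ as a *seed*. An active vertex is *lone* if there is no seed within $100r$ of it.
2. Obtain $\xi_{t+1}$ from $\xi_t$ by adding integers at the hubs. At a lone hub $z$, choose the integer that minimizes $\|\xi_{t+1}\|_{\tau_{z,30r}}$. At the set $Y'$ of the other hubs, find real values that minimize the norm with $g=(30r-d_t(\cdot,Y'))_+$, and round them to the nearest integers.
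3. A lone hub $z$ *dies* if $\|\xi_{t+1}\|_{\tau_{z,30r}}\le\eta r/K$. All other hubs *survive*. Contract $B(z,5r)$ for each survivor. For each dying hub, contract $B(z,R)$ with $R\in[r,2r]$ as in Lemma 4.
4. While two of the survivors and $*$ are at positive distance at most $K^2r$, link them. Among the survivors at positive distance from $*$, keep one from each zero-distance class as an active vertex.

We stop after the first level with $r_t\ge\max\rho$. No active vertex then remains. Denote the final objects by $d_\infty$ and $\xi_\infty$.

▶ **Lemma 4.** *The radii $R$ can be chosen so that the following hold at the start of each level $t$, and at the end.*

1. *Active vertices are more than $Kr_t$ from each other and from $*$.*
2. *Every remote test ball of radius at most $r_{t-1}$ that contains no active vertex is cold for $\xi_t$.*

**Proof.** Both statements hold initially, and Step 4 maintains the first.

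For a dying hub $z$, take an optimal matching for $\|\xi_{t+1}\|_{\tau_{z,30r}}$. Record its cost as a measure $\nu$ on distances from $z$, as follows. Matched mass contributes along a shortest path, and unmatched mass at $x$ contributes along $[d_t(z,x),30r]$. Choose $R\ge r$ to maximize $\nu([r,R])-\eta(R-r)/2$. Since $\nu$ has mass at most $\eta r/K$, we have $R\le2r$. By maximality, $\nu([R,R+\ell])\le\eta\ell/2$ for every $\ell$.

Consider a remote test ball of $d_{t+1}$ with radius $r'\le r$ and no active vertex. It misses the contracted balls of all survivors.

Suppose that it meets the contracted ball of a dying hub $z$. Extend any test function to the edges, keeping it Lipschitz and bounded by the function $\tau$ of the test ball. It is constant on $B(z,R)$, and its absolute value is at most $\min\{2r',(R+2r'-d_t(z,\cdot))_+\}$. Its value on $\xi_{t+1}$ is thus at most $\nu([R,R+2r'])\le\eta r'$.

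Otherwise the test ball is the same in $d_t$ and contains no hub. If its center is more than $4r$ from $Y_t$, it is cold by Step 1. If not, the nearby hub has died. Then the ball is cold by induction when $r'\le r_{t-1}$, and by the condition for dying when $r'>r_{t-1}$. ◀

In particular, the test ball of a seed has radius greater than $r_{t-1}$. So all hubs of level $t$ are more than $Kr_t$ from $*$. Define
$$e_t=(30r_t-d_t(\cdot,Y_t))_+,\qquad M_t=\|\xi_{t+1}\|_{e_t},\qquad H=\sum_t\bigl(M_t+r_t|Y_t|\bigr).$$
Define $e'_t$ like $e_t$, using only the survivors, and let $e=\sum_te'_t$.

▶ **Lemma 5.** *There is a constant $c>0$ such that $ce$ is Lipschitz in $d$, and $H=O(\|y-S\|_{ce})$ for every integer $S$.*

**Proof.** Let $N_t=\|y-S\|_{e'_t}$, measured in $d_t$. The vector $E=\xi_t-(y-S)$ is integral.

Let $g$ be the maximum of the functions $\tau$ of the seeds' test balls. By Lemma 4, we may apply Lemma 2 with $\alpha=1/(60K)$, so $\|\xi_t\|_g=O(N_t)$. The seeds are well separated, and each contributes at least $\eta r_{t-1}$ to this norm. Hence there are $O(N_t/r_t)$ seeds.

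Next let $Y'$ be either one surviving lone hub or the set of all hubs that are not lone. Put $e'=(30r_t-d_t(\cdot,Y'))_+$. Lemma 2 applies in the same way to $g=\min(e',d_t(\cdot,Y'))$, and gives $\|E\|_g=O(\|y-S\|_{e'})$. In an integral optimal matching for $\|E\|_g$, every unmatched unit either pays $e'$ or can be sent to a hub. So some integer vector $u$ on $Y'$ satisfies $\|E-u\|_{e'}\le\|E\|_g$, and hence
$$\|\xi_t-u\|_{e'}=O(\|y-S\|_{e'}).$$

The sets $Y'$ are more than $100r_t$ apart, so their norms add. Thus there are $O(N_t/r_t)$ lone survivors, and $M_t\le O(N_t)+15r_t|Y_t|$. Each seed is within $100r_t$ of at most one active vertex. No hub dies at level 0, and every later dying hub survived the preceding level. Consequently $H=O(\sum_tN_t)$.

It remains to show that $\sum_t\phi_t$ is $O(1)$-Lipschitz whenever $\phi_t$ is $d_t$-Lipschitz and $|\phi_t|\le e'_t$. Fix $a,b\in X$. Levels with $r_t\le d(a,b)$ contribute a geometric sum, of order $d(a,b)$. At the first later level $t$ where $e'_t(a)$ or $e'_t(b)$ is positive, both points are within $31r_t$ of a survivor. If that survivor ends the level at distance zero from $*$, all later functions vanish at $a$ and $b$. Otherwise level $t+1$ contracts both points, so $d_{t+2}(a,b)=0$. At most two of these later levels therefore contribute. ◀

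The next step replaces the contractions by links that we can afford. Subdivide the edges at the boundaries of all contracted balls, and call the resulting vertices *nodes*. Starting again from $d_0$, we *buy* links between vertices of $X\cup\{*\}$ and contract nothing. Call the resulting pseudometric $d^b$. The *price* of a link is the $d^b$-distance between its ends just before the purchase. We store a path of that length with the link.

▶ **Lemma 6.** *For a total price of $O(H)$, we can buy links so that $d^b\le2d_{t+1}+50r_t$ on the nodes, for every level $t$.*

**Proof.** Replay Algorithm 1 and buy each link that it makes. Let $\hat d$ be its current pseudometric. We restore $d^b\le2\hat d+50r_t$ after Step 3 and after each link. Every link of Step 4 then has price $O(r_t)$. By induction, every node of a ball contracted at level $t$ is within $d^b$-distance $11r_t$ of its center.

A *group* is a zero-distance class of $d^b$. Its *radius* is $11r_s$, where $s$ is the latest level of a ball centered in it, and is zero if there is no such ball. Suppose that $a,b$ violate the inequality. Follow a $\hat d$-shortest path from $a$ to $b$. On meeting a ball centered in a group, jump through that group to the last node of the path that lies in one of its balls. Each group is used at most once. If their radii sum to $R$, then $d^b(a,b)\le\hat d(a,b)+2R$.

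The violation implies $\hat d(a,b)<2R$ and $R>25r_t$. Link consecutive groups, at total price at most $4R$. The sum of all group radii falls by at least $R-11r_t\ge R/2$. Each hub of level $t$ raises that sum by at most $11r_t$, which gives the bound. ◀

▶ **Lemma 7.** *If $\gamma_0$ is a sufficiently small constant, then $H$ is certified.*

**Proof.** By Lemma 5 and (2), it suffices to show $\langle e,\sigma\rangle=O(\gamma_0H)$. Let $N$ be the union of the original edge segments on the stored paths. Let $\mu$ be length measure on $N$, plus an atom $r_t$ at each hub of level $t$. Its total mass is $O(H)$.

If $e(x)>0$, let $\ell(x)=r_t$ for the last $t$ with $e'_t(x)>0$. Then $e(x)\le31\ell(x)$ and $\rho(x)\ge(K-30)\ell(x)$. By Lemma 6, $x$ is within $d^b$-distance $61\ell(x)$ of a hub of that level. So some simple path in the original graph joins them and has length at most $61\ell(x)$ outside $N$. Hence the $d_0$-ball of radius $62\ell(x)$ around $x$ has $\mu$-mass at least $\ell(x)$.

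Greedily choose disjoint such balls in decreasing order of $\ell$. Their centers have $\sum\ell(x)=O(H)$. Every $x'$ with $e(x')>0$ is within $d_0$-distance $124\ell(x)<\rho(x)$ of a chosen $x$ with $\ell(x)\ge\ell(x')$. Such short paths avoid $*$, so the points charged to $x$ have slack less than $\gamma_0$ in total. ◀

▶ **Lemma 8.** *There is a constant $C_1$ such that every $d^b$-Lipschitz $\phi$ with $\phi(*)=0$, and every integer $S$, satisfy*
$$\langle\phi,\xi_\infty\rangle\le O(H)+C_1\|y-S\|_{|\phi|}.$$

**Proof.** Treating the positive and negative parts separately, assume $\phi\ge0$, and extend it to the nodes. Let $\phi_t(a)=\min_b\{\phi(b)+4d_t(a,b)\}$. Then $\phi_0=\phi$, and
$$\langle\phi,\xi_\infty\rangle=\langle\phi_\infty,\xi_\infty\rangle+\sum_t\langle\phi_t-\phi_{t+1},\xi_{t+1}\rangle+\sum_{t\ge1}\langle\phi-\phi_t,\xi_{t+1}-\xi_t\rangle .$$

At the end all remote test balls are cold, and $\phi_\infty/4\le d_\infty(\cdot,*)$. By Lemma 2, the first term is $O(\|y-S\|_\phi)$.

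If $b$ attains $\phi_{t+1}(a)$, Lemma 6 gives
$$0\le\phi(a)-\phi_{t+1}(a)\le50r_t-2d_{t+1}(a,b). \tag{4}$$
A shortest path from $a$ to $b$ may be stopped if it reaches $*$. If $\phi_t(a)>\phi_{t+1}(a)$, this path meets a ball contracted at level $t$, so $d_{t+1}(a,b)\ge d_t(a,Y_t)-5r_t$. Thus $0\le\phi_t-\phi_{t+1}\le2e_t$. The difference is 8-Lipschitz in $d_t$, so the first sum is at most $8\sum_tM_t$.

For the second sum, (4) gives $0\le\phi-\phi_t\le50r_{t-1}$. Test $\xi_{t+1}-\xi_t$ against $\sum_{z\in Y_t}\pm\tau_{z,r_{t-1}}$, with the signs of its entries. This function is bounded in absolute value by $e_t$, and its part around the active vertices is bounded by $e_{t-1}$. The test balls of radius $r_{t-1}$ around seeds are cold. Therefore
$$r_{t-1}\sum_z|\xi_{t+1}(z)-\xi_t(z)|\le M_t+M_{t-1}+\eta r_{t-1}|Y_t|,$$
and the second sum is $O(H)$. ◀

▶ **Theorem 9.** *We can compute a vector $y'$ of margin $O(1)$ such that $\|y-y'\|$ is certified.*

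**Proof.** Choose $\pi$ with $|\pi|\le2C_1\sigma$ to minimize the cost of routing $\xi_\infty-\pi$ in $d^b$, where $*$ may supply or absorb any amount. By duality, the cost is $\langle\phi,\xi_\infty\rangle-2C_1\langle|\phi|,\sigma\rangle$ for a computable $\phi$ as in Lemma 8. It is certified by (2) and Lemmas 7 and 8.

Remove the bought links in reverse order. For each, cancel the nearest integer to its flow by changing $\xi_\infty$ by integers at its ends. Route the remaining flow, at most $1/2$, along the stored path. This adds $O(H)$ to the cost. We obtain an integer $T$ for which $\|y-T-\pi\|_\rho$ is certified. So $y$ is at certified distance from some $T+\pi+\beta$ with $\langle\rho,|\beta|\rangle$ certified.

Greedily choose disjoint balls $B(z,\rho(z))$ in increasing order of $\rho$. Move each $\beta(x)$ to a chosen $z$ with $\rho(z)\le\rho(x)$ and $d(x,z)\le2\rho(x)$. Add the nearest integer to the total at $z$ to $T$. Spread the remainder over $B(z,\rho(z))$ in proportion to $\sigma$. This costs $O(\langle\rho,|\beta|\rangle)$ and gives margin $2C_1+1/\gamma_0$. ◀

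## 5 Rounding for one weight class

In this section we reduce the margin and then isolate the demand that remains unserved. We start from a vector $y^\circ\ge\Phi$. The integer vector $\Phi$ records the centers fixed for heavier classes.

▶ **Lemma 10.** *Let $y$ have margin $\kappa$, and let $\|y-y^\circ\|$ be certified. Put $\gamma=(1-\epsilon)/(1+\kappa)$, and let $\rho$ be the $\gamma$-radius. We can compute*
$$y'=T+\pi+\sum_{x\in I}\theta_x\mathbf 1_x$$
*with $T\ge\Phi$ integral, $0\le\pi\le\sigma$ and $0<\theta_x<1$, such that:*

1. *distinct $x,x'\in I$ have $d(x,x')>4\max(\rho(x),\rho(x'))$;*
2. *$\|y^\circ-y'\|+\sum_{x\in I}[\![\theta_x]\!]\rho(x)$ is certified.*

**Proof.** Write $y=T_0+\pi_0$ as in the definition of margin. Let $\zeta=\pi_0-\sigma$ and $g=\rho/A$. The vectors $\zeta_+$, $\zeta_-$ and $(\pi_0)_+$ are thin.

For an integer $S$, put $E=T_0-S$, so that $f(S)=\|E+\zeta\|^+$. Lemma 3 with $s=\zeta_-$ gives $\|E\|_g^+=O(f(S))$. Since $-\pi_0=E+(S-y)$, the maximizer of $\|-\pi_0\|^+_g$ certifies that norm.

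We next certify $Q=\|\zeta\|_g^+$. Take an optimal matching and an optimal function $\phi$. Let $c(x)\le g(x)\zeta_+(x)$ be the cost paid by the positive mass at $x$. By (1), some integer $E'\ge0$ has $\|E+E'\|_g=O(f(S))$. Put $\phi'=\min(\phi,\epsilon\, d(\cdot,\operatorname{supp}E'))$. Then
$$\langle\phi',\zeta\rangle=\langle\phi',\zeta-E'\rangle=O(f(S)).$$

Evaluate the left side along the matching, using complementary slackness. Unmatched negative mass contributes zero. If $x$ is at least $\rho(x)/4$ from the support of $E'$, then $\phi'=\phi$ at $x$ and at its partners, so $x$ contributes $c(x)$. Any other $x$ contributes at least $-\epsilon c(x)$. Hence $Q\le O(f(S))+(1+\epsilon)\langle\psi,E'\rangle$, where
$$\psi(a)=\sum_{x:\,c(x)>0}c(x)\min\Bigl\{1,\Bigl(2-\frac{4d(a,x)}{\rho(x)}\Bigr)_+\Bigr\}.$$

A point $x$ that contributes at $a$ satisfies $d(a,x)<\rho(x)/2<\rho(a)$. As $\zeta_+$ is thin, $\psi$ is Lipschitz and $\psi\le2g$. As $(\pi_0)_+$ is thin, $\langle\psi,\pi_0\rangle\le(1-\epsilon)Q$. Substituting $E'=(E+E')+(S-y)+\pi_0$ gives
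$$\epsilon^2Q\le O(f(S))+(1+\epsilon)\langle\psi,S-y\rangle .$$
The function $\psi$ does not depend on $S$, so $Q$ is certified.

Choose $0\le\pi\le\sigma$ to minimize $\|\pi_0-\pi\|_g$. By duality, the minimum is at most $Q+\|-\pi_0\|_g^+$. Hence $\|y^\circ-T_0-\pi\|_g$ is certified, and so is the smaller number $\|\Phi-T_0-\pi\|_g^+$. Lemma 3 with $s=\pi$, followed by (1), gives an integer $T\ge\Phi$ with $\|T-T_0\|_g$ certified.

We can therefore match $y^\circ-\Phi$ to $T-\Phi+\pi$ at certified cost, leaving unmatched parts $a$ and $b$ with $\langle\rho,a+b\rangle$ certified. Move to $T+\pi+a-b$, subtracting $b$ from $\pi$ as far as possible. Split what remains apart from $\pi$ into an integer part, which is at least $\Phi$, and fractional parts $\theta_x$. These satisfy $[\![\theta_x]\!]\le a(x)+b(x)$.

Finally, process the fractional points $x$ in increasing order of $\rho$. While $x$ is fractional and a processed fractional point $z$ lies within $4\rho(x)$, transfer mass between them until one becomes integral. Choose the direction that takes $\theta_x$ towards its nearest integer. At most $[\![\theta_x]\!]$ mass moves on account of $x$, and $\sum[\![\theta]\!]\rho$ does not increase. ◀

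▶ **Lemma 11.** *The vector $y'$ of Lemma 10 can be moved, at certified cost, to a vector of margin $\kappa'=(\kappa+\epsilon)/(2-2\epsilon)$.*

**Proof.** Note that $(1+2\kappa')\gamma=1$. For each $x\in I$, choose $0\le\sigma_x\le\sigma$ of mass $\gamma$ inside $B(x,\rho(x))$. These balls are disjoint. If $[\![\theta_x]\!]\le\kappa'\gamma$, round $\theta_x$ and spread the difference in proportion to $\sigma_x$.

Otherwise, replace $\theta_x\mathbf 1_x$ and the share $\pi\sigma_x/\sigma$ of $\pi$ by an integer at $x$ plus $\lambda\sigma_x$, with $\lambda\in[-\kappa',1+\kappa']$. The possible masses $\lambda\gamma$ fill an interval of length one, so the total can be preserved. This costs $O(\rho(x))$, and here $[\![\theta_x]\!]>\epsilon/2$. ◀

A *rounding* of a vector $y$ is a random integer vector of total $k$ and mean $y$ that lies between $\lfloor y\rfloor$ and $\lceil y\rceil$. Given $y\ge T$, we call $y-T$ the *loose mass*. For $q\ge0$ and $P\in[0,\infty]$, put
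$$U(q,z,P)=\int_0^P\bigl(1-q(B(z,r))\bigr)_+\,dr .$$
This is the least cost of bringing one unit of $q$ to $z$ when missing mass costs $P$ per unit.

A *rider* $b$ has a home $z_b$, a size, and a penalty $P_b$. Its *price* is $p_b=U(y-T,z_b,P_b)$. To *serve* the riders in a rounding $S$, we send them, possibly in fractions, to units of $S-T$, with total size at most one per unit. A rider pays the distance per unit of size, or may pay its penalty instead.

▶ **Theorem 12.** *Let $D(X)\le k-2$, and let $y^\circ\ge\Phi\ge0$ with $\Phi$ integral and $y^\circ(X)=k$. We can compute $y'\ge T\ge\Phi$ with $T$ integral, a set of riders, and a number $c$ certified for $(D,y^\circ)$, such that:*

1. *$\|y^\circ-y'\|\le c$ and $\sum_b\mathrm{size}(b)\,p_b\le c$.*
2. *The riders at each home have total size at most $3\epsilon$. The homes are the centers of disjoint balls, each with loose mass at least $1-3\epsilon$.*
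3. *If the riders are served in a rounding $S$ of $y'$ at expected cost $c'$, then $\mathbb E\|D-S\|^+\le c+2c'$.*

**Proof.** First move $D$ so that $D\le y^\circ$. The cost $\|D-y^\circ\|^+$ is certified by its maximizer. Apply Theorem 9, and then Lemmas 10 and 11 a constant number of times, to reach margin $2\epsilon$. Apply Lemma 10 once more. With $s=\sigma-\pi\ge0$, the demand is now
$$D'=T-s+\sum_{x\in I}\theta_x\mathbf 1_x .$$
Each ball $B_x=B(x,\rho(x))$ has $s(B_x)+\pi(B_x)\ge1-3\epsilon$. From here on we move demand and mass separately.

Let $n_x=(\theta_x-s(B_x))_+$. We remove two kinds of points from $I$, each at cost $O([\![\theta_x]\!]\rho(x))$.

- If $n_x>3\epsilon$, then $\pi(B_x)\ge1-\theta_x$. Move this much of $\pi$ to $x$, add the completed unit to $T$, and increase $s(x)$ by $1-\theta_x$.
- If $n_x=0$ and $\theta_x\le1/2$, move the demand $\theta_x$ into the room $s$ in $B_x$. The mass $\theta_x$ stays loose.

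Every remaining $B_x$ has loose mass at least $1/2$, and at least $1-3\epsilon$ if $n_x>0$. Reserve room in $s$, inside $B_x$, for the demand $\theta_x-n_x$.

Let $R_x$ be half the distance to the nearest other point of $I$, or $\infty$ if there is none. Match the demand $n_x$, nearest first, to the remaining room at distance less than $R_x$. Each matched piece becomes a rider with home $x$, whose penalty is the matching distance. Any unmatched piece becomes a rider with infinite penalty. Property 2 holds.

To certify the prices, consider $B=B(x,r)$ with $r<R_x$. Let $m(r)$ be its loose mass, and let $u(r)=\theta_x-s(B)$. When $u(r)>0$, the integer $j=(S-T)(B)$ satisfies
$$\bigl((D'-S)(B)\bigr)_+=(u(r)-j)_+\ge u(r)(1-j)=u(r)(1-m(r))-u(r)(S-y')(B).$$
Integrate over the radii with $u(r)>0$ and $m(r)<1$, and sum over $x$. The radii are less than half the distances between points of $I$. So the left side totals at most $\|D'-S\|^+$, and the coefficient of $S-y'$ is Lipschitz. This certifies
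$$\sum_x\int_0^{R_x}u(r)_+(1-m(r))_+\,dr .$$
For $r<R_x$, the riders at $x$ with penalty above $r$ have total size at most $u(r)_+$. This size and $(1-m(r))_+$ are both nonincreasing. If $x$ has riders and $R_x<\infty$, then $m(3R_x)\ge1$. Hence $\sum_b\mathrm{size}(b)p_b$ is at most three times the certified sum.

For property 3, riders that pay a penalty use their matched room. If $S-T$ has no unit at $x$, the demand $\theta_x-n_x$ uses its reserved room. The expected cost of this is at most $(1-\theta_x)\theta_x\rho(x)$. Otherwise that demand stays at $x$, except for an overflow no larger than the size of the riders arriving from other homes. The overflow travels at most $\rho(x)$ to the reserved room, which is less than those riders traveled. Let $c$ be the sum of all the certified costs. ◀

## 6 Constant-factor approximation algorithm

Let $C_0\ge2$ bound both hidden constants in the certificate of Theorem 12. Put $\Lambda=2C_0+1$ and $w_t=\Lambda^{-t}\max W$. Let $D_t$ place demand $1/L$ at each vertex of weight greater than $w_{t+1}$. Here $t=0,\dots,m$, and $D_m$ includes all vertices of positive weight. Put $f_t(S)=\|D_t-S\|^+$.

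▶ **Lemma 13.** *Every integer $S\in\mathcal P$ satisfies $\mathrm{cost}(S)=\Theta\bigl(L\sum_tw_tf_t(S)\bigr)$.*

**Proof.** Restricting an assignment to each $D_t$ gives $\mathrm{cost}(S)\ge L\sum_t(w_{t+1}-w_{t+2})f_t(S)$.

For the upper bound, split each center into $L$ slots and assign the classes in order, as in online matching [12]. Suppose that $D_{t-1}$ is assigned with total unweighted length $a_{t-1}$. Superimpose an optimal assignment of $D_t$. Disjoint alternating paths lead from the new vertices to free slots. Assign each new vertex directly to the end of its path. Then $a_t\le2a_{t-1}+Lf_t(S)$, so the cost is at most $\sum_tw_ta_t\le2L\sum_tw_tf_t(S)$. Vertices of weight zero take the remaining slots. ◀

▶ **Lemma 14.** *Given a chain of nonnegative vectors $q^0,\dots,q^N$ of total $k$, we can compute a joint distribution of roundings $S^i$ of $q^i$, with polynomial support, such that $\mathbb E\|S^i-S^{i+1}\|\le\|q^i-q^{i+1}\|$.*

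**Proof.** Optimal transports between consecutive vectors form a layered flow of value $k$. Bound the flow through each location of each layer by its floor and its ceiling. The resulting flow polytope is integral. Write our flow as a convex combination of its vertices. ◀

Fix $y\in\mathcal P$, and put $y^{-1}=y$ and $T^{-1}=0$. For $t=0,\dots,m$, apply Theorem 12 to $(D_t,y^{t-1})$ with $\Phi=T^{t-1}$. This gives $y^t$, $T^t$, $c_t$ and the riders of class $t$. For $t>m$, keep the vectors unchanged and set $c_t=0$. Define
$$\mathcal C=\sum_tw_tc_t,\qquad \bar c_s=\sum_{t\le s}c_t ,$$
so that $\sum_sw_s\bar c_s\le2\mathcal C$.

▶ **Lemma 15.** *We can compute a rounding $\hat S$ of $y$, with polynomial support, such that $\sum_tw_t\,\mathbb Ef_t(\hat S)=O(\mathcal C)$.*

**Proof.** We insert at most seven extra vectors, called *layers*, after each $y^s$, and apply Lemma 14 to the whole chain. We first assign riders to units of this chain, and then trace those units back to the roundings in which the riders must be served.

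*Particles.* An optimal transport from $y^{t-1}$ to $y^t$ can leave $T^{t-1}$ in place. Composing these transports splits the mass into *particles* $\alpha$, each with a trajectory that starts in $y$. At time $t$, the particles forming $T^t-T^{t-1}$ are grouped into *fixed units* and never move again. The other unfixed particles are *loose*. Let $\Delta_s(\alpha)$ be the distance traveled up to time $s$. Then $\int\Delta_s\le\bar c_s$.

A rider $b$ of class $t_b$ has *weight* $\omega_b=w_{t_b}\mathrm{size}(b)$. If $P_b\le20p_b$, it pays its penalty and is discarded. Otherwise let $N_b^\circ$ be the loose mass $0.95$ nearest to its home at time $t_b$. This mass lies within $20p_b$ of the home. Remove the mass $0.05$ with largest $\Delta_{t_b}$, and call the rest $N_b$. Put
$$a_b=p_b+\int_{N_b^\circ}\Delta_{t_b}.$$
The particles of $N_b$ *start* within $20a_b$ of $z_b$. Within a class, different homes have disjoint sets $N_b^\circ$. Theorem 12 therefore gives $\sum_b\omega_ba_b=O(\mathcal C)$.

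*Schedule.* Let $\lambda_s(\alpha)$ be the largest $\lambda$ for which the riders with $\alpha\in N_b$ and $a_b\ge\lambda$ weigh more than $\epsilon w_{s+1}$. Set it to zero if there is no such $\lambda$. Summing a geometric series for each $\lambda$ and integrating gives
$$\sum_sw_s\int\lambda_s=O\Bigl(\sum_b\omega_ba_b\Bigr)=O(\mathcal C). \tag{5}$$

Rider $b$ is *due* at the first time $s\ge t_b$ when $\lambda_s\ge a_b$ on mass at least $0.1$ of $N_b$. This happens at the latest when $\epsilon w_{s+1}<\omega_b$. If $s=t_b$, put $N'_b=N_b$. Otherwise put $N'_b=\{\alpha\in N_b:\lambda_{s-1}(\alpha)<a_b\}$. Each $N'_b$ has mass at least $0.8$, and for every particle $\alpha$,
$$\sum_{b\text{ due at }s,\ \alpha\in N'_b}\omega_b\le 3\epsilon w_s+\epsilon w_s=4\epsilon w_s. \tag{6}$$
Now fix $s$ and consider the riders due at $s$.

*Riders with fixed mass.* If mass at least $0.1$ of $N'_b$ is fixed by time $s$, split $b$ proportionally among the units containing that mass. By (6), each unit receives weight at most $40\epsilon w_s$. The weighted distance is $O(\sum\omega_ba_b+w_s\bar c_s)$.

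Every other rider has a loose set $N''_b\subseteq N'_b$ of mass $0.7$. Let $q$ be obtained by putting all particles that are loose at time $s$ back at their starting positions. Then $\|y^s-(T^s+q)\|\le\bar c_s$. Each layer of time $s$ will be $T^s$ plus a rearrangement of $q$.

*Heavy groups.* Suppose that riders are partitioned into groups, each with a meeting point within $O(a_b)$ of every member $b$. Call a group *heavy* if it weighs at least $6\epsilon w_s$, and *light* otherwise.

One layer handles all heavy groups. Each member brings the fraction $\omega_b/(4\epsilon w_s)$ of $N''_b$ to its meeting point, which is possible by (6). Each heavy group collects mass greater than one. At least half of that mass consists of whole units, which are present in every rounding. These units take the group with weight at most $12\epsilon w_s$ each. The movement is $O(\sum\omega_ba_b/w_s)$.

To form groups, scan the riders in increasing order of $a_b$. Each joins an earlier *leader* whose home is within $100a_b$, or becomes a leader if there is none. The meeting point is the leader's home. Handle the heavy groups as above.

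*Light groups.* For the leader $\ell$ of a light group, let $3R_\ell$ be the distance to the nearest other such leader, or $\infty$. The balls $B(z_\ell,R_\ell)$ are disjoint, and $N''_\ell$ starts inside the ball of $\ell$. A member $b$ is *far* if $120a_b\ge R_\ell$, and *near* otherwise.

Among all far riders, greedily choose *sponsors* with disjoint sets $N_b$, in increasing order of $a_b$. Every far rider $b$ is within $40a_b$ of a sponsor with no larger value of $a$. It is thus within $140a_b$ of that sponsor's leader. Regroup the far riders at these leaders, and handle the new heavy groups with a second layer.

For a near member $b$ of the group of $\ell$, let $Q_b$ be the least of three numbers: $R_\ell$, the penalty $P_b$, and the distance from $z_\ell$ to the nearest unit fixed during $(t_b,s]$.

Let $J_\ell$ be the total variation of $\min(d(z_\ell,\cdot),R_\ell)$ along the trajectories up to time $s$, integrated over all particles. Since the balls are disjoint, $\sum_\ell J_\ell\le2\bar c_s$. We claim that
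$$U(q,z_\ell,Q_b)\le101a_b+J_\ell. \tag{7}$$
Indeed, the loose mass at time $t_b$ offers a selection of cost at most $p_b+100a_b$ for the point $z_\ell$ and penalty $Q_b$. If a selected particle is still loose, use its starting position. If it has been fixed, its unit is at least $Q_b$ away, so drop it and pay $Q_b$. With distances truncated at $Q_b$, either change costs at most the variation along the trajectory. This proves (7).

If the group of $\ell$ contains a far sponsor, put $G_\ell=R_\ell$. Otherwise let $G_\ell$ be the largest $Q_b$ of a near member, and call that member the sponsor. A leader with neither needs no action. In both cases the sponsor $b$ satisfies $U(q,z_\ell,G_\ell)\le120a_b+J_\ell$.

Near sponsors also have disjoint sets $N_b$, because these sets start inside their leaders' balls. Every sponsor is due, so the values $a_b$ of all sponsors sum to at most $20\int\lambda_s$. Hence
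$$\sum_\ell U(q,z_\ell,G_\ell)=O\Bigl(\int\lambda_s+\bar c_s\Bigr). \tag{8}$$

Bring the mass of $q$ within distance $G_\ell$ to $z_\ell$, nearest first, up to one unit. If $G_\ell=R_\ell<\infty$, complete the unit from the set $N''$ of a *partner* leader. Partners are chosen as in [3]. Sort the leaders that have the same nearest leader by their distance to it. The first takes that nearest leader, and each later one takes its predecessor.

The partner's mass lies within $8R_\ell$. The missing amount is at most $0.3$, and at most $U(q,z_\ell,R_\ell)/R_\ell$. So the movement is at most $9U(q,z_\ell,G_\ell)$. If $G_\ell=\infty$, then (7) already guarantees a full unit. Each leader is the partner of at most two others. The pairs can thus be split into five families of disjoint pairs, and we use one layer for each family.

The remaining far riders use the unit at their new leader, which is always present. A near rider $b$ uses a unit outside $T^s$ at $z_\ell$ in its leader's layer, if one is present. This fails with probability at most $(1-q(B(z_\ell,Q_b)))_+$, and never when $Q_b=R_\ell$. On failure, the rider takes its penalty or the fixed unit that defines $Q_b$. No other light group falls back on that unit. By (7), the rider's expected distance or penalty is $O(a_b+J_\ell)$.

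*Tracing back.* By (5) and (8), the weighted cost of all these assignments is $O(\mathcal C)$. So is the length of the chain when the steps of time $s$ are weighted by $w_s$.

Apply Lemma 14, and let $\hat S$ and $S^t$ be the roundings of $y$ and $y^t$. Match consecutive roundings optimally, leaving units that are already fixed in place. This gives $k$ paths. A unit used by a rider of class $t$ lies on a path through $S^t-T^t$. Serve the rider at that unit of $S^t$.

Each path receives weight at most $(40+2\cdot12+5\cdot12+6)\epsilon w_s=130\epsilon w_s$ from the riders due at $s$. Summing over $s\ge t$, each unit of $S^t-T^t$ receives riders of class $t$ of total size at most $260\epsilon<1$. So the service is feasible.

Let $\Gamma_s$ be the length of the chain through the layers of time $s$. Since the weights decrease geometrically, $\sum_sw_s\Gamma_s=O(\mathcal C)$. This sum bounds the expected weighted cost of tracing back. It also bounds $\sum_tw_t\,\mathbb E\|\hat S-S^t\|$. Property 3 of Theorem 12 completes the proof. ◀

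▶ **Theorem 16.** *The capacitated $k$-median problem with uniform hard capacities and arbitrary nonnegative vertex weights has a deterministic polynomial-time $O(1)$-approximation algorithm.*

**Proof.** Fix $y\in\mathcal P$ and an optimal solution $S^*$. The certificates give $C_0$-Lipschitz functions $\psi_t$ with
$$c_t\le C_0f_t(S^*)+\langle\psi_t,S^*-y^{t-1}\rangle\le C_0f_t(S^*)+\langle\psi_t,S^*-y\rangle+C_0\bar c_{t-1}.$$
Multiply by $w_t$ and sum. The last terms total at most $C_0\mathcal C/(\Lambda-1)=\mathcal C/2$. Take the cheapest outcome $\hat S$ in Lemma 15. It lies in $\mathcal P$, so it is feasible. By Lemma 13,
$$\mathrm{cost}(\hat S)\le C\cdot\mathrm{OPT}+\langle\Psi,S^*-y\rangle, \tag{9}$$
where $C$ is an absolute constant and $\Psi$ is a known positive multiple of $\sum_tw_t\psi_t$.

The numbers of classes, levels, riders and due times are polynomial in the encoding length. Each step is a linear program, a shortest-path computation or a greedy scan. The particles can be stored as polynomially many intervals.

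Within a class, Algorithm 1 changes masses only by integers, and its radii can be taken at breakpoints of piecewise linear functions. Only constantly many other stages occur. To prevent encoding lengths from growing across classes, move the loose mass to a fixed grid of polynomial bit length before each class. Include this movement in $c_t$. A fine enough grid adds at most $1/4$ to (9).

Run the central-cut ellipsoid method [10] in the affine hull of $\mathcal P$. At a point outside $\mathcal P$, use a violated constraint. At $y\in\mathcal P$, record $\hat S$ and keep the halfspace $\langle\Psi,\cdot-y\rangle\ge0$. Stop if this functional vanishes on the affine hull.

Suppose that every recorded solution costs more than $C\cdot\mathrm{OPT}+1/2$. Then $\langle\Psi,S^*-y\rangle>1/4$ at every query. The Lipschitz constant of $\Psi$ is $O(L\max W)$. So a neighborhood of $S^*$ in $\mathcal P$, of relative volume at least $2^{-\mathrm{poly}}$, survives all cuts. This is impossible after polynomially many steps. Costs are integers, so the best recorded solution costs at most $(C+1)\mathrm{OPT}$. ◀

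### Other norms of the assignment costs

▶ **Corollary 17.** *For uniform capacities, the solution of Theorem 16 is an $O(n^{1-1/p})$-approximation for the $p$-norm of the weighted assignment costs, simultaneously for all $p\in[1,\infty]$.*

**Proof.** Let $v$ be its vector of assignment costs, and let $v^*$ be that of an optimal solution for the $p$-norm. By Theorem 16 and Hölder's inequality,
$$|v|_p\le|v|_1\le O(1)\,|v^*|_1\le O(n^{1-1/p})\,|v^*|_p .$$
◀

▶ **Remark.** For every $p>1$ and $\delta>0$, Kumar [14] shows that the ratio $n^{1-1/p-\delta}$ is NP-hard to achieve with uniform capacities. The exponent in Corollary 17 is therefore optimal unless $\mathsf P=\mathsf{NP}$.

## 7 Conclusion and open problems

For uniform capacities and arbitrary vertex weights, and assuming $\mathsf P\ne\mathsf{NP}$, the $p$-norm objective admits a constant-factor approximation exactly when $p=1$. For $p>1$, the optimal exponent is $1-1/p$.

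Our proof uses uniformity to identify solutions with integer vectors of capacity. It does not cover non-uniform capacities, and we leave that weighted problem open. It would also be useful to obtain a moderate constant, and to avoid the ellipsoid method.
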